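# Asymptotically Optimal Packing and Coloring of Intervals on Nearly Disjoint Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rounding technique is presented for the maximum weight independent set problem (MWIS) among $n$ objects, each consisting of at most $d$ intervals on different lines, where $d$ is fixed. Let $L$ be the maximum load, and let any two lines share at most $\mu$ objects, $\mu\ge1$. Greedy coloring guarantees only $2dL$ colors. We show that if $\mu=o(L)$, an independent set carrying a $(1-o(1))/L$ fraction of the total weight can be found, however large $n$ is. LP solutions that put value $o(1)$ on every pair of lines can be rounded with ratio $1+o(1)$. For fixed $\varepsilon>0$, the objects can always be colored with $(1+\varepsilon)L+O(\mu+\log n)$ colors, and both additive terms have the right order when $d\ge2$ and $\varepsilon<1/4$. These results apply to dimension-order paths in meshes, with $\mu$ the largest number of paths turning at a node. For two-dimensional meshes with no restriction on turns, a separate argument lowers the approximation ratio from 4 to 2 for weighted edge-disjoint row-column paths, and from 6 to 2.59 for bufferless scheduling of weighted packets along such paths. All algorithms are randomized.

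**Keywords**

Approximation Algorithms, Weighted Independent Set, Multiple Intervals, Path Coloring, Meshes, Packet Scheduling.

## 1 Introduction

A basic question in routing is how well the load of a set of paths predicts the resources that the paths need. On a chain the prediction is exact. Paths of load $L$ can be split into $L$ edge-disjoint sets, and the natural linear program for selecting a heaviest edge-disjoint set is integral. Both facts fail once a request occupies intervals on several lines, as a path in a mesh does.

Erlebach and Jansen [10] showed how coloring bounds in terms of the load yield approximation algorithms for MWIS. For meshes with row-column routing, they obtained ratio 4 for weighted edge-disjoint paths and ratio 6 for time-constrained packet scheduling. Their colorings of meshes are greedy, and each additional line used by a request increases the ratio.

In this paper we identify where the loss comes from. Call the largest number of requests that use the same two lines the *overlap*. If each request uses a bounded number of lines and the overlap is small compared with the load, then there is asymptotically no loss for MWIS (Theorems 1 and 2). No assumption is made on the lengths of the intervals, the weights, or the size of the instance. For coloring there is one further obstruction, an additive term logarithmic in the number of requests (Theorem 3). Thus $n$ dimension-order paths in a mesh of fixed dimension need only $(1+o(1))L$ wavelengths, provided that $o(L)$ paths turn at each node and $\log n=o(L)$. Neither condition can be dropped (Theorem 4).

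For two-dimensional meshes we also treat arbitrary overlap, and improve the two ratios above to 2 and 2.59 (Theorems 5 and 6). The ratio 2 extends to undirected paths with at most one bend, that is, to $B_1$-EPG graphs given with their representation. We do not improve the known bounds for trees.

### 1.1 Preliminaries

A *line* is a finite, linearly ordered set of points, and different lines are disjoint. A *$d$-line family* is a collection $V$ of $n$ objects, with repetitions allowed. Each object $v$ lies on a set $\Lambda(v)$ of between 1 and $d$ lines, and occupies one nonempty interval on each of them. The number of lines is arbitrary. Two objects *conflict* if they share a point. Independent sets and colorings refer to the conflict graph.

Let $V_\ell$ be the set of objects on line $\ell$. The *load* is the largest number of objects containing one point. The *overlap* is
$$\mu=\max\{1,\ \max_{\ell\ne\ell'}|V_\ell\cap V_{\ell'}|\}.$$
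Objects have positive rational weights $w_v$. For any vector $y$ we write $y(S)=\sum_{v\in S}y_v$. The relaxation of MWIS is
$$(LP)\qquad \max\ \sum_v w_vx_v\quad\text{s.t.}\quad \sum_{v\ni z}x_v\le1\ \text{ for all points } z,\qquad x\ge0 .$$

The load of any subfamily is attained at the first point of some interval, so at most $dn$ points matter. If two objects conflict, one of them contains the first point of an interval of the other. Hence every subgraph of the conflict graph has average degree at most $2d(L-1)$ when the load is $L$, and greedy coloring uses at most $2dL$ colors [13].

We use two standard facts about a single line. Intervals of load at most $H$ can be colored with $H$ colors. For every feasible $x$, one can sample disjoint intervals so that each $v$ is chosen with probability $x_v$.

All algorithms are randomized and run in expected polynomial time for fixed $d$ and $\varepsilon$. Approximation ratios refer to the expected weight.

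### 1.2 Related Work on Multiple Intervals and Small Overlap

For arbitrary unions of $d$ intervals, Bar-Yehuda et al. [4] gave a $2d$-approximation for MWIS. Aharoni, Kaiser and Zerbib [2] studied the integrality gap, whose worst case is linear in $d$.

If every line is a single point, a $d$-line family is a hypergraph of rank $d$, maximum degree $L$ and codegree at most $\mu$. For $\mu=o(L)$, Pippenger and Spencer [16] proved that $(1+o(1))L$ colors then suffice, and Kahn [14] proved a corresponding rounding theorem for fractional matchings. These theorems do not apply to intervals. An interval may contain arbitrarily many points, and two neighboring points may lie in $L$ common objects.

Kelly, Kühn and Osthus [15] considered graphs of maximum degree $D$ that pairwise share at most one vertex, with each vertex in boundedly many of them. They colored the union with $(1+o(1))D$ colors. However, an interval graph of load $L$ can have degree about $2L$ even for equal lengths, and unbounded degree in general. The difference is essential: Section 3.1 gives families with $\mu=1$ that need $2L-1$ colors.

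We use several earlier ideas. Grouping intervals into boxes, and the way we group a clique, come from the work of Buchsbaum et al. [7] on dynamic storage allocation. The process in Lemma 2 and its martingale analysis adapt the online matching algorithm of Blikstad, Svensson, Vintan and Wajc [5]. The duplication step in Theorem 2 is that of [10]. Lemma 3 is a standard multiplicative weights argument, and a related reduction for edge coloring appears in [8]. The main new step is a boxing that is adapted to the weights. It lets us process all lines in one common order, in which nearly all remaining conflicts on each line are transitive.

## 2 The Rounding Technique

For $d\ge1$ and $0<\varepsilon<1$, put
$$s=\lceil 24d/\varepsilon\rceil,\qquad C(d,\varepsilon)=s^{2d^2+11d+6}.$$
Our main results are the following.

**Theorem 1** *Let $L$ be an integer, and let $V$ be a weighted $d$-line family with load at most $L$ and overlap $\mu\le L/C(d,\varepsilon)$. Then an independent set of expected weight at least $(1-\varepsilon)w(V)/L$ can be computed.*

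By LP duality, such a family has fractional chromatic number at most $L/(1-\varepsilon)$.

**Theorem 2** *Let $x$ be a feasible solution of $(LP)$ for a $d$-line family, with $x(V_\ell\cap V_{\ell'})\le1/C(d,\varepsilon)$ for all $\ell\ne\ell'$. Then an independent set of expected weight at least $(1-2\varepsilon)\sum_vw_vx_v$ can be computed.*

**Theorem 3** *Every $d$-line family with $n$ objects, load $L$ and overlap $\mu$ can be colored with at most $(1+\varepsilon)L+O(\mu+\log n)$ colors. The hidden constant depends only on $d$ and $\varepsilon$.*

We begin with Theorem 1. If $L>n$, a heaviest object suffices, so assume $L\le n$. Set
$$\delta=1/s,\qquad K=s^d,\qquad \beta=s^{-3d-6},$$
$$g=\lfloor L/s^{2d+7}\rfloor,\qquad a=s^3g,\qquad b=s^{2d+5}g,\qquad H=\lfloor(1+3\delta)L\rfloor .$$
Since $L\ge C(d,\varepsilon)$, we have $g\ge1$. Furthermore,
$$a/b=\delta^{2d+2},\qquad a+b\le\delta L,\qquad H\ge L,\qquad H/g\le s^{2d+8}.\tag{1}$$

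Order the objects by nonincreasing weight, breaking ties once and for all. The word *earlier* refers to this order throughout Sections 2.1–2.3.

### 2.1 Boxing the Intervals of One Line

Fix a line $\ell$ and identify the objects in $V_\ell$ with their intervals on $\ell$. We say that $u$ *cuts* $v$ if $u$ is earlier than $v$ and meets $v$, but does not contain $v$. In that case $v$ contains an endpoint of $u$.

A *box* is a set $B$ of intervals together with an integer *height* $h(B)$. The union of its members is required to be an interval, called its *span*. We use two kinds of boxes.

- A *clique box* consists of exactly $h(B)$ intervals with a common point.
- A *band box* has height $a+b$ and load at most $a+b$, and each of its members is cut by fewer than $a$ intervals.

**Lemma 1** *After discarding intervals of total weight at most $12\delta\,w(V_\ell)$, we can partition the rest of $V_\ell$ into clique boxes and band boxes, all of height at least $g$. For every point, the boxes whose spans contain it have total height at most $H$.*

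**Proof.** Call an interval *short* if it is cut by fewer than $a$ members of $V_\ell$, and *long* otherwise.

*Short intervals.* For a short interval $v$, let $\sigma(v)$ be the number of earlier short intervals that meet it. Put $v$ into band $\lfloor\sigma(v)/b\rfloor$. Each connected component of the intersection graph of a band becomes a box of height $a+b$.

Let $u_1,\dots,u_m$ be the short intervals containing a point $z$, in order. An earlier interval that meets $u_j$ and misses $z$ cuts $u_j$. Therefore
$$j-1\le\sigma(u_j)<j-1+a .$$
It follows that each band contains at most $a+b$ of the $u_j$, so the boxes are band boxes. It also follows that the $u_j$ lie in at most $(m+a+b)/b$ bands. Each band has at most one box whose span contains $z$. By (1), these boxes have total height at most
$$(1+a/b)(m+a+b)\le(1+\delta)(m+\delta L)\le m+3\delta L.\tag{2}$$

*Long intervals.* For $k\in\mathbb Z$, class $k$ consists of the long intervals with weight in $(2^{k-1},2^k]$. Let $n_k$ be the number of all intervals in $V_\ell$ with weight greater than $2^{k-1}$. For each nonempty class $k$, list the $2n_k$ endpoints of these intervals from left to right, with multiplicity, and mark every $a$-th entry.

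An interval of class $k$ contains at least $a$ consecutive entries of the list, so it contains a mark. Assign it to one such mark. This splits class $k$ into at most $2n_k/a$ sets $Q$, each with a common point.

If $|Q|<\delta a=s^2g$, discard $Q$. Otherwise discard fewer than $s^2$ members, so that $|Q|=s^2h$ for an integer $h\ge g$. In either case at most $\delta a$ members are lost. Their total weight, over all classes, is at most
$$\sum_k 2^k\,\frac{2n_k}{a}\,\delta a=2\delta\sum_{v\in V_\ell}\ \sum_{k:\,2^k<2w_v}2^k\le8\delta\,w(V_\ell).$$

Consider a remaining set $Q$ with common point $z_0$. Sort it by left endpoint, leftmost first, and divide it into $s$ strips of equal size. Sort strip $i$ by right endpoint, rightmost first, and divide it into groups $Q_{i,1},\dots,Q_{i,s}$ of size $h$. Discard the groups with $i=1$ or $j=1$, and make every other $Q_{i,j}$ a clique box. This discards at most a $2\delta$ fraction of the members of $Q$, and hence at most a $4\delta$ fraction of its weight. Altogether, weight at most $12\delta\,w(V_\ell)$ has been discarded.

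Suppose that the span of the box $Q_{i,j}$ contains $z$. If $z\le z_0$, then all members of $Q_{i-1,j}$ contain $z$. If $z>z_0$, then all members of $Q_{i,j-1}$ contain $z$. For fixed $z$, different boxes are charged to different groups in this way. So the clique boxes whose spans contain $z$ have total height at most the number of long intervals containing $z$. Adding (2) gives total height at most $(1+3\delta)L$, and heights are integers. ∎

### 2.2 Rounding Transitive Conflicts

The next lemma avoids a prescribed set of conflicts, provided that they are transitive on each line.

**Lemma 2** *Consider an ordered $d$-line family with numbers $0<y_v\le\beta$ such that $y(V_\ell\cap V_{\ell'})\le\beta$ for all $\ell\ne\ell'$. For each $v$ and $\ell\in\Lambda(v)$, let $A_\ell(v)\subseteq V_\ell$ be a set of objects earlier than $v$, and let $A(v)=\bigcup_{\ell\in\Lambda(v)}A_\ell(v)$. Suppose that*

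1. *$u\in A_\ell(v)$ implies $A_\ell(u)\subseteq A_\ell(v)$, and*
2. *$y(A_\ell(v))\le1-3\delta$.*

*Then we can sample a set $J$ such that $J\cap A(v)=\emptyset$ for all $v\in J$, and*
$$\Pr[v\in J]\ge(1-2\delta)y_v,\qquad \Pr[u,v\in J]\le K^2y_uy_v\quad(u\ne v).$$

**Proof.** Start with $J=\emptyset$ and process the objects in order. At the turn of $v$, compute
$$S_v=\prod_{u\in A(v)}(1-p_u),\qquad
p_v=\begin{cases}\delta y_v\lfloor s/S_v\rfloor&\text{if }J\cap A(v)=\emptyset\text{ and }S_v\ge1/K,\\ 0&\text{otherwise.}\end{cases}$$
Add $v$ to $J$ with probability $p_v$, and let $X_v$ indicate this event. The floor only keeps the numbers of polynomial size. In the first case of the definition,
$$(1-\delta)y_v\le p_vS_v\le y_v .$$
We always have $p_v\le Ky_v\le1/2$, which proves the bound for pairs.

Fix $v$. Let $\Pr'$ and $\mathrm E'$ refer to a modified process, in which the $p_u$ are computed by the same rule but members of $A(v)$ are never added to $J$. Take any history before $v$ with $J\cap A(v)=\emptyset$. Its probability in the original process is $S_v$ times its probability in the modified one. Consequently,
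$$\Pr[v\in J]=\mathrm E'[S_vp_v]\ge(1-\delta)\,y_v\,{\Pr}'[S_v\ge1/K].$$
Write $S_{u,\ell}=\prod_{t\in A_\ell(u)}(1-p_t)$. Since $S_v\ge\prod_{\ell\in\Lambda(v)}S_{v,\ell}$ and $1/K=\delta^d$, it suffices to prove
$${\Pr}'[S_{v,\ell}<\delta]\le\delta/d\qquad\text{for each }\ell\in\Lambda(v).\tag{3}$$

Fix $\ell$, and work in the modified process. Telescoping and condition 1 give
$$1-S_{v,\ell}=\sum_{u\in A_\ell(v)}p_u\prod_{\substack{t\in A_\ell(v)\\ t\text{ earlier than }u}}(1-p_t)\ \le\sum_{u\in A_\ell(v)}p_uS_{u,\ell}.\tag{4}$$
Let $U$ consist of the members of $A_\ell(v)$ that share only the line $\ell$ with $v$. Put $\theta=Kd^2\beta\le\delta/2$. The other members of $A_\ell(v)$ have total $y$-value at most $d\beta$, so they contribute at most $\theta$ to (4).

For $u\in U$, partition $A(u)$ into $A_\ell(u)$, the set $D_u=A(u)\setminus A(v)$, and a remainder $E_u$. This is a partition because $A_\ell(u)\subseteq A(v)$. Every member of $D_u\cup E_u$ lies on a line of $u$ other than $\ell$, and such a line is not a line of $v$. Every member of $E_u$ also lies on a line of $v$. Hence $y(E_u)\le d^2\beta$, and
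$$\prod_{t\in E_u}(1-p_t)\ge1-\theta .$$

Define a process $M_u$ with initial value 1. At the turn of each $t\in D_u$, multiply it by $(1-X_t)/(1-p_t)$ if its current value is at most $K$, and leave it unchanged otherwise. Since $D_u$ is disjoint from $A(v)$, this is a nonnegative martingale under $\Pr'$.

If $p_u>0$, then no member of $D_u$ was selected, and all partial products were at most $1/S_u\le K$. The final value of $M_u$ is then $\prod_{t\in D_u}(1-p_t)^{-1}$. So the final value satisfies $p_uS_{u,\ell}\le y_uM_u/(1-\theta)$ in every case. With $Z=\sum_{u\in U}y_uM_u$, inequality (4) becomes
$$1-S_{v,\ell}\le\theta+\frac{Z}{1-\theta}.\tag{5}$$

The martingale $Z$ starts at $y(U)\le1-3\delta$. To bound its variance, let
$$m_t=y(\{u\in U:t\in D_u\}).$$
Each $u$ counted here lies both on $\ell$ and on a line of $t$ other than $\ell$, so $m_t\le d\beta$. At the turn of $t$, the increment of $Z$ is $(p_t-X_t)/(1-p_t)$ times a number in $[0,Km_t]$ that is determined by the past. Its conditional variance is at most
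$$\frac{p_t}{1-p_t}K^2m_t^2\le2K^3y_tm_t^2 .$$
Also, $\sum_ty_tm_t=\sum_{u\in U}y_u\,y(D_u)\le d$ by condition 2. Martingale increments are orthogonal, so the final value of $Z$ has variance at most $2K^3d^2\beta=2d^2\delta^6$. Chebyshev's inequality gives
$${\Pr}'[Z>1-2\delta]\le2d^2\delta^4\le\delta/d .$$
If $Z\le1-2\delta$, the right side of (5) is at most $1-2\delta+2\theta\le1-\delta$. This proves (3). ∎

### 2.3 Selecting an Independent Set

The algorithm for Theorem 1 has four steps.

*Step 1.* Apply Lemma 1 to every line. An object *survives* if it is discarded on none of its lines. The survivors have weight at least $(1-12d\delta)w(V)$. Remove all other objects, leaving the spans and heights of the boxes unchanged.

Let $B_\ell(v)$ be the box of $v$ on line $\ell$. If it is a clique box, let $A_\ell(v)$ consist of its members earlier than $v$. If it is a band box, let $A_\ell(v)$ consist of its members that are earlier than $v$ and contain $v$ on $\ell$. Both relations are transitive, so condition 1 of Lemma 2 holds. In both cases $|A_\ell(v)|\le h(B_\ell(v))$.

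*Step 2.* On each line, take $h(B)$ copies of the span of every box $B$, and color these intervals with $H$ colors. Choose one color uniformly at random, independently for each line. A box is *open* if one of its copies has the chosen color. Thus $B$ is open with probability $h(B)/H$, and open boxes have disjoint spans. Define
$$y_v=\frac{1-5\delta}{H}\prod_{\ell\in\Lambda(v)}\frac{H\cdot\mathbf 1[B_\ell(v)\text{ is open}]}{h(B_\ell(v))}.$$
The factors of the product are independent and have mean 1. By (1), we always have $\mu y_v\le\mu s^{2d^2+8d}/L\le\beta$. So $y_v\le\beta$, and $y(V_\ell\cap V_{\ell'})\le\beta$ for all $\ell\ne\ell'$.

*Step 3.* Call $v$ *overloaded* if $y(A_\ell(v))>1-3\delta$ for some $\ell\in\Lambda(v)$. Restrict the family, and the sets $A_\ell(v)$, to the objects that have $y_v>0$ and are not overloaded. Apply Lemma 2 to obtain $J$.

*Step 4.* Let $R(v)$ be the set of survivors that cut $v$ on some line on which they share a band box with $v$. Output
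$$I=\{v\in J:J\cap R(v)=\emptyset\}.$$

The set $I$ is independent. Suppose that $u,v\in J$ meet on $\ell$, with $u$ earlier. Their boxes on $\ell$ are open, so they are the same box. Since $u\notin A_\ell(v)$, this is a band box and $u$ cuts $v$. Hence $v\notin I$.

Now fix a survivor $v$. Condition on the colors chosen for the lines in $\Lambda(v)$, and suppose that they open all boxes of $v$. This fixes $y_v>0$. Let $\ell\in\Lambda(v)$ and $B=B_\ell(v)$. The members of $B$ that share a second line with $v$ have total $y$-value at most $d\beta\le\delta$. Every other member $u$ has conditional mean
$$\mathrm E[y_u]=(1-5\delta)/h(B).\tag{6}$$

Let $Y$ be the sum of $y_u$ over the members of $A_\ell(v)$ of the latter kind. By (6), $\mathrm E[Y]\le1-5\delta$. Two terms $y_u,y_{u'}$, possibly with $u=u'$, have covariance zero unless $u$ and $u'$ share a line other than $\ell$. For each $u$, these objects $u'$ always have total $y$-value at most $d\beta$. Therefore $\operatorname{Var}Y\le d\beta\,\mathrm E[Y]\le d\beta$.

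An overload on $\ell$ requires $Y>1-4\delta$. By Chebyshev's inequality and a union bound over $\Lambda(v)$, the object $v$ is overloaded with conditional probability at most $d^2\beta/\delta^2\le\delta$.

In a band box, fewer than $a$ objects cut $v$, and the height exceeds $b$. So (6) and (1) also give
$$K^2\,\mathrm E[y(R(v))]\le K^2d\,(a/b+d\beta)=d\delta^2+d^2\delta^{d+6}\le\delta .$$

Given the colors of all lines, Lemma 2 shows that $v\in I$ with probability at least
$$y_v\bigl((1-2\delta)\,\mathbf 1[v\text{ is not overloaded}]-K^2y(R(v))\bigr).$$
Averaging over the lines outside $\Lambda(v)$ gives at least $(1-4\delta)y_v$. Averaging also over the lines in $\Lambda(v)$, we obtain
$$\Pr[v\in I]\ge\frac{(1-4\delta)(1-5\delta)}{H}\ge\frac{1-12\delta}{L}.$$
Hence $\mathrm E[w(I)]\ge(1-12\delta)(1-12d\delta)\,w(V)/L\ge(1-\varepsilon)\,w(V)/L$. This proves Theorem 1.

For Theorem 2, let $\zeta=\sum_vw_vx_v$. If some object has weight at least $\zeta$, output it. Otherwise let $N$ be the least multiple of $C(d,\varepsilon)$ with $N\ge n/\varepsilon$, and take $\lfloor Nx_v\rfloor$ copies of each $v$. The new family has load at most $N$, overlap at most $N/C(d,\varepsilon)$, and total weight at least $N\zeta-n\zeta\ge(1-\varepsilon)N\zeta$. Copies of one object conflict with each other. So Theorem 1 yields an independent set of the original family with expected weight at least $(1-\varepsilon)^2\zeta$. This proves Theorem 2.

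### 2.4 From Independent Sets Back to Colorings

Let a graph with vertex set $V$ be given with $N$ cliques that cover $V$. For $U\subseteq V$, let $\omega(U)$ be the largest value of $|Q\cap U|$ over the given cliques $Q$. Fix $\alpha\ge1$ and $0<\eta\le1/2$, with $e^\eta$ rational.

**Lemma 3** *Let $T\ge\max\{1,\eta^{-2}\ln N\}$. Suppose that for all $U$ with $\omega(U)\ge T$ and all positive weights, we can compute an independent subset of $U$ of expected weight at least $w(U)/(\alpha\,\omega(U))$. Then we can remove at most $\alpha(1+\eta)(1-\eta)^{-3}\omega(V)$ independent sets so that the remaining set $U$ has $\omega(U)<T$.*

**Proof.** Assume $\omega(V)\ge T$, and start with $U=V$. While $\omega(U)\ge T$, put
$$\Phi=\sum_Qe^{\eta|Q\cap U|},\qquad \pi_Q=e^{\eta|Q\cap U|}/\Phi,\qquad w_v=\sum_{Q\ni v}\pi_Q .$$
The entropy of $\pi$ equals $\ln\Phi-\eta\,w(U)$ and is at most $\ln N$. Since $\ln\Phi\ge\eta\,\omega(U)$, it follows that $w(U)\ge(1-\eta)\omega(U)$.

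Repeat the given algorithm until it returns a set $I$ with
$$w(I)\ge(1-\eta)\frac{w(U)}{\alpha\,\omega(U)}\ge\frac{(1-\eta)^2}{\alpha}.$$
Each trial succeeds with probability at least $\eta/(\alpha|V|)$, because $w(I)\le w(U)$. Remove $I$ from $U$.

Each clique loses at most one vertex, so $\Phi$ is multiplied by $1-(1-e^{-\eta})w(I)$. Thus $\ln\Phi$ drops by at least $\eta(1-\eta)^3/\alpha$. Initially $\ln\Phi\le\eta\,\omega(V)+\ln N\le\eta(1+\eta)\omega(V)$, and $\ln\Phi$ is never negative. This bounds the number of rounds. ∎

For Theorem 3, take the at most $dn$ cliques defined by first points of intervals. Choose $\eta\in[\varepsilon/20,\varepsilon/10]$, and put $\alpha=1/(1-\eta)$ and $T=C(d,\eta)\mu+\eta^{-2}\ln(dn)$. Theorem 1 supplies the algorithm required by Lemma 3. We use at most $(1+\eta)(1-\eta)^{-4}L\le(1+\varepsilon)L$ colors, and then color the remainder greedily with at most $2dT$ further colors. This proves Theorem 3.

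## 3 Path Coloring and Weighted Edge-Disjoint Paths

We consider $d$-dimensional meshes that are either undirected or *bidirected*, with two oppositely directed links between neighboring nodes. A *dimension-order path* corrects the coordinates $1,\dots,d$ in this order. For $d=2$ these are the *row-column paths*. Paths conflict if they share a link, and MWEDP denotes MWIS for a given set of paths. The *turn number* $\tau$ is the largest number of paths that change direction at one node, taken to be at least 1.

For bidirected two-dimensional meshes, the greedy method of [10] gives $4L$ colors and ratio 4 for MWEDP. In the undirected case the conflict graphs are the $B_1$-EPG graphs. Epstein, Golumbic and Morgenstern [9] gave 4-approximations for coloring and for unweighted independent sets in these graphs, and the weighted case follows from [4]. Bougeret et al. [6] showed that the independent set problem has no approximation scheme on them unless $P=NP$.

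### 3.1 Meshes with Few Turns per Node

Take as lines the maximal straight sequences of links, separately for each direction in the bidirected case. Dimension-order paths then form a $d$-line family.

Suppose that a path uses a line $\ell$ in dimension $i$ and a line $\ell'$ in a later dimension. It turns at the node of $\ell$ whose $i$-th coordinate is that of $\ell'$. This node depends only on $\ell$ and $\ell'$, so $\mu\le\tau$ and Theorem 3 applies.

Next suppose that only $W$ colors are available, and that we want to color a subset of maximum weight. Let $x$ maximize $\sum_pw_px_p$ subject to $0\le x_p\le1$ and load at most $W$ on every link. For each path $p$ and color $j$, create an object $(p,j)$. It occupies the links of $p$ in the $j$-th copy of the mesh, and also a one-point line private to $p$. Give it the value $x_p/W$.

This is a feasible solution of $(LP)$ for a $(d+1)$-line family, and any two lines share value at most $\tau/W$. Independent sets correspond to $W$-colored subsets of the paths. So Theorem 2 applies whenever $W\ge C(d+1,\varepsilon)\tau$.

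Two examples show that both additive terms in Theorem 3 are needed. All their paths go right and then up, so they work in both kinds of mesh. Nodes are written as (column, row).

For the first example, take $h$ copies of each of the five paths
$$\begin{gathered}(0,1)\to(1,1)\to(1,3),\qquad (0,1)\to(2,1)\to(2,3),\qquad (1,2)\to(2,2)\to(2,3),\\ (0,2)\to(2,2),\qquad (0,2)\to(1,2)\to(1,3).\end{gathered}$$
In the order listed, the five paths form an induced 5-cycle. We have $L=2h$, $\tau=h$ and $n=5h$. Each color class has at most two paths, so at least $5L/4$ colors are needed. Hence, for $\varepsilon<1/4$, no bound $(1+\varepsilon)L+o(\tau)+O(\log n)$ holds.

The second example adapts the pigeonhole argument of Bar-Noy, Motwani and Naor [3] for online edge coloring. Let $L=k\tau$ with an integer $k\ge2$, and let $m=k4^L$. Use rows $1,\dots,m+1$ and columns $0,\dots,\binom mk$. Each of the first $m$ rows carries $L-\tau$ paths along its entire length. Assign the $k$-subsets of these rows bijectively to the columns $j\ge1$. For each row $r$ in the subset of column $j$, add $\tau$ paths
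$$(j-1,r)\to(j,r)\to(j,m+1).$$
The load is $L$, the turn number is $\tau$, and $\log n=O(kL)$.

In any coloring with at most $2L$ colors, some $k$ rows use the same set of $L-\tau$ colors on their straight paths. The $L$ paths in the column assigned to these rows conflict pairwise and avoid that set. So at least $2L-\tau$ colors are needed, which is $2L-1$ when $\tau=1$. Given a constant $c>0$, fix $k>2(c+1)$ and let $L$ grow. For $\varepsilon<1/4$, this rules out the bound $(1+\varepsilon)L+c\tau+o(\log n)$.

**Theorem 4** *Fix $d$ and $\varepsilon$. Consider $n$ dimension-order paths with load $L$ and turn number $\tau$ in a $d$-dimensional mesh.*

1. *The paths can be colored with $(1+\varepsilon)L+O(\tau+\log n)$ colors. If $d\ge2$ and $\varepsilon<1/4$, then $\tau$ cannot be replaced by $o(\tau)$ in this bound, and $\log n$ cannot be replaced by $o(\log n)$.*
2. *If $W\ge C(d+1,\varepsilon)\tau$, one can compute a $W$-colored subset whose expected weight is at least $1-2\varepsilon$ times the maximum weight of a subset of load at most $W$.*

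In the language of optical networks, part 2 says that full wavelength conversion increases the throughput by only a factor $1+o(1)$ when $\tau=o(W)$, whatever the size of the mesh.

### 3.2 Two-Dimensional Meshes with Arbitrary Turns

We now drop the assumption on turns. We round the rows independently, and then solve an interval problem optimally on each column. The analysis uses a familiar device from online contention resolution, which equalizes the acceptance probabilities (see, e.g., [11]).

Consider one column, with its nodes ordered from bottom to top. There are independent *sources*, each of which offers at most one nonempty interval of links. Different possible offers are kept distinct even if they cover the same links. Offer $F$ is made with probability $q_F>0$. Each source $r$ has a node $z_r$ such that all its offers start at, end at, or pass through $z_r$. The source is *simple* if all its offers start at $z_r$.

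**Lemma 4** *Suppose that the nonsimple sources have distinct nodes $z_r$, and that $\sum_{F\ni e}q_F\le c\le1$ for every link $e$. Then there is a randomized rule that accepts disjoint offers, and accepts each $F$ with probability $q_F/(1+c)$.*

**Proof.** Let $\lambda=1/(1+c)$. Process the possible offers in the order of their lower ends. Among those starting at a node $z$, put first the offers of the nonsimple source with $z_r=z$, if there is one. An offer is disjoint from those already accepted exactly when its first link is free.

Consider an offer $F$ of source $r$, with first link $e$. Let $f$ be the probability that $e$ is free at the turn of $F$, given that $F$ is offered. If $F$ is offered and $e$ is free, accept $F$ with probability $\lambda/f$. We must show that $f\ge\lambda$. By induction, every preceding $F'$ is accepted with probability $\lambda q_{F'}$.

Compare the true run with the *silent run*, which has the same coins and offers except that $r$ offers nothing. Then $f$ is the probability that $e$ is free at the turn of $F$ in the silent run.

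Suppose first that $r$ is simple, or that $F$ starts below $z_r$. Then all preceding offers of $r$ contain $e$. If $e$ is free in the true run, none of them was accepted, so the two runs agree so far. Hence $f\ge1-\lambda c=\lambda$.

Otherwise $r$ is nonsimple and $F$ starts at $z_r$. In the silent run, $e$ can only be blocked by offers of other sources that start below $z_r$ and contain $e$. Let $q$ be their total probability. Let $q'<1$ be the probability that $r$ makes an offer starting below $z_r$. Offers of both kinds contain the link just below $z_r$, so $q+q'\le c$.

With probability $1-q'$, independently of the silent run, $r$ makes no offer starting below $z_r$. The two runs then agree on all offers starting below $z_r$. Therefore $(1-q')(1-f)\le\lambda q$, and
$$1-f\le\lambda\,\frac{c-q'}{1-q'}\le\lambda c=1-\lambda .\qquad∎$$

The rule is needed only for the analysis. Our algorithms take a maximum weight disjoint set of the offers actually made, which is at least as good.

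*Bidirected meshes.* Let $x$ be optimal for $(LP)$. Independently for each directed row, sample paths with disjoint horizontal parts, each $p$ with probability $x_p$. Sample every purely vertical path independently with probability $x_p$, and regard it as a source of its own. Accept the sampled paths that are purely horizontal.

View each directed column as pointing upward. The paths that enter it from one directed row do so at the same node and share their last horizontal link. So at most one of them is sampled, and the row is a simple source. Lemma 4 with $c=1$ gives expected weight at least $\frac12\sum_pw_px_p$.

*Undirected meshes.* Here two sampled paths could enter a column at the same node from opposite sides. For each node $z$ at which a path turns, and each vertical link at $z$, consider the paths that use two links out of this link and the horizontal links at $z$. They conflict pairwise. Add these $O(n)$ clique constraints to $(LP)$, and let $x$ be optimal.

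Sample each row from left to right, maintaining that each link is occupied by each of its paths $p$ with probability $x_p$. At a node $z$, let $\kappa$ be the total value of the paths passing horizontally through $z$. If one of them occupies the left link, it continues.

Otherwise, use two partitions of $[0,1-\kappa)$. The first has a piece of length $x_p$ for each path $p$ whose horizontal part has its right end at $z$. The second has such a piece for each path whose horizontal part has its left end at $z$. In each partition, the remaining length forms a piece that stands for an empty link. In the first partition, place the paths that turn upward at $z$ first and those that turn downward at $z$ last. In the second, do the opposite. Draw a uniform point from the piece of the first partition that describes the left link. The piece of the second partition containing this point determines the right link.

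This preserves the probabilities $x_p$. By the added constraints, the upward pieces of the two partitions are disjoint, and so are the downward pieces. Thus the row samples at most one path turning upward at $z$ and at most one turning downward at $z$. Treat the union of their vertical parts as one offer, carrying their total weight.

Different rows meet a column at different nodes, and purely vertical paths are simple sources as before. The offers containing a link have total probability equal to its $x$-load. So Lemma 4 again gives at least half of the LP value.

In both cases, assigning $1/\omega(U)$ to each path of a subset $U$ is feasible, where $\omega$ refers to the $O(n)$ cliques of the LP. Hence Lemma 3 applies with $\alpha=2$ and $T=O(\varepsilon^{-2}\log n)$. The remaining paths need at most $4T$ colors.

**Theorem 5** *MWEDP for row-column paths in bidirected or undirected two-dimensional meshes has a randomized 2-approximation algorithm. In particular, so does MWIS in $B_1$-EPG graphs given with their representation. For fixed $\varepsilon>0$, the paths can be colored with $(2+\varepsilon)\omega+O(\log n)$ colors, where $\omega$ is the load in the bidirected case and the clique number in the undirected case.*

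Together with the first example of Section 3.1, this places the integrality gap of $(LP)$ for bidirected two-dimensional meshes between $5/4$ and $2$. We have not determined its exact value.

## 4 Bufferless Scheduling of Weighted Packets

In time-constrained scheduling of weighted packets (TCSWP), each packet has a path in a bidirected network, a weight, and a set of admissible start times. Once started, it crosses one link per step without waiting. A link carries at most one packet per step. We want to schedule a subset of the packets of maximum weight. For meshes with row-column routing, Adler et al. [1] obtained a constant ratio, and Erlebach and Jansen [10] obtained ratio 6.

We assume that the start times are listed explicitly. For row-column paths, release times and deadlines reduce to this case, because packets with very long windows can be inserted at the end [10].

### 4.1 Approximating TCSWP in Meshes

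Following [10], a *realization* is a packet together with one of its start times. Number the links of each directed mesh line consecutively. A realization that uses link $i$ at time $t$ has *phase* $t-i$, and the phase is constant while it stays on that mesh line.

Introduce one *space-time line* for each mesh line and phase, and one private one-point line for each packet. The realizations of dimension-order packets then form a $(d+1)$-line family. Its independent sets are the feasible schedules.

A private line and a space-time line share at most one realization. The realizations shared by two space-time lines all turn at the same node at the same time. So Theorem 2 applies if single realizations, and the turns at each node in each step, have small value.

For $d=2$ we can do without this assumption. Let $x$ be optimal for $(LP)$. Independently for each horizontal space-time line, sample realizations that are disjoint on it, with probabilities given by $x$. Sample the realizations of purely vertical packets independently, again according to $x$. The realizations of one packet are then sampled independently of each other, with probabilities summing to at most 1.

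We use fair contention resolution, due to Feige and Vondrák [12]. If players request an item independently with probabilities $x_i$, one requester can be chosen in polynomial time so that each player, given that it requests, wins with probability
$$\frac{1-\prod_i(1-x_i)}{\sum_ix_i}.$$
This is at least $1-1/e$ when $\sum_ix_i\le1$. Apply it to each packet, and then discard winners at random, so that each realization $v$ is kept with probability exactly $cx_v$, where $c=0.63$.

Regard each directed row of the mesh, with all its phases, as one source. Regard each purely vertical packet as a source too. These sources are independent. On a vertical space-time line, the realizations from one row enter at the same node at the same time. They conflict on their last horizontal link, so at most one of them is kept. A purely vertical packet has at most one realization on this line. Thus all sources are simple, and the offers containing any link have total probability at most $c$.

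Accept the kept realizations that are purely horizontal, and solve the interval problem optimally on each vertical space-time line. By Lemma 4, the schedule has expected weight at least $\frac{c}{1+c}\sum_vw_vx_v$, and $(1+c)/c<2.59$.

**Theorem 6** *TCSWP in bidirected two-dimensional meshes with row-column routing has a randomized approximation algorithm with ratio $2.59$.*

*For dimension-order paths in any fixed dimension $d$, with start times listed explicitly, let $x$ be feasible for $(LP)$. Suppose that every realization has value at most $1/C(d+1,\varepsilon)$, and that the same bound holds for the total value turning at any one node in any one step. Then a schedule of expected weight at least $(1-2\varepsilon)\sum_vw_vx_v$ can be computed.*
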